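\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\moss}{\texttt{MOSS}}
\newcommand{\mossPlus}{\texttt{MOSS++}}

\title{A Short Proof of Pareto Optimality with Multiple Best Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit regret minimization in multi-armed bandits with an \emph{unknown}
number of best arms. The main result of Zhu and Nowak (2020) is that their
algorithm \mossPlus{} has a Pareto optimal rate. We give a short proof of this
result, including the finite-time upper and lower bounds behind it. The upper
bound comes from a one-line induction over the iterations of the unmodified
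algorithm, and it saves a factor of $\log T$. The lower bound comes from two
Bernoulli instances and one application of the Cauchy--Schwarz inequality. The
only bandit result we quote is the classical guarantee for the subroutine \moss.
We also show that one endpoint, $\beta=1$, must be removed from the original
statement of Pareto optimality, which is false there.
\end{abstract}

\section{Introduction}

A bandit learner with more arms than rounds cannot try every arm. It can still do
well when many arms are optimal: if $m$ of the $n$ arms are best, a random sample
of about $n/m$ arms is likely to contain one. The difficulty is that $m$ is
usually unknown. A small sample may miss all the best arms, while a large one is
expensive to explore. Zhu and Nowak \cite{zhu2020} determined the price of this
uncertainty. When $n/m\le 2T^\alpha$, their algorithm \mossPlus{} with parameter
$\beta\ge 1/2$ has regret $\widetilde O(T^\beta+T^{1+\alpha-\beta})$ over $T$
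rounds, and for $\beta<1$ no algorithm can improve the rate at one $\alpha$
without worsening it at another. Our goal is to prove this theorem, for the
\emph{same} algorithm and with no loss in the constants, by as short an argument
as possible.

\subsection{Contributions and paper organization}

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:upper} bounds the
regret of \mossPlus. The new observation is that its approximation error obeys a
recursion whose fixed point is the same in every iteration, so that all
iterations can be treated alike. Section~\ref{sec:lower} gives the lower bound,
without relative entropy, and deduces Pareto optimality. Our
Theorems~\ref{thm:upper}--\ref{thm:pareto} correspond to Theorems 1--3 of
\cite{zhu2020}. We use no lemma from that paper, and we do not treat its separate
result on learning with a known optimal mean. Complete proofs are in the
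Appendix.

\subsection{Related work}

\textbf{Restarts and mixture-arms.} Hadiji \cite{hadiji2019} introduced, for
continuum-armed bandits, the scheme of restarting \moss{} on fewer and fewer arms
while retaining mixtures of past plays. Zhu and Nowak \cite{zhu2020} adapted it
to multiple best arms. Both analyses locate the last iteration that has enough
arms, estimate its length, and argue separately before and after it and in the
case where it does not exist. We keep their regret decomposition, their bound on
the learning error, and their observation that the gap of a mixture-arm is the
average regret of its iteration. We also keep the elementary estimate of
\cite{zhu2020} for the chance that a sample misses the best arms. Our induction
replaces the rest.

\textbf{Other adaptive algorithms.} Lattimore \cite{lattimore2015} characterizes
the cost of favoring some arms over others, using an unbalanced variant of
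\moss{} with its own concentration analysis. Zhu and Mineiro \cite{zhu2022smooth}
recover the rates of \cite{zhu2020} in a contextual setting, by running a
\texttt{CORRAL} master over stable base algorithms built on regression oracles.
Neither work analyzes \mossPlus.

\textbf{Lower bounds for adaptation.} Raising the mean of an arm that the learner
cannot afford to explore is the idea behind the lower bounds in
\cite{lattimore2015,locatelli2018,hadiji2019,zhu2020}, and behind ours. The proof
in \cite{zhu2020} averages over a family of Gaussian instances. De Heide et al.\
\cite{deheide2021} and Ji et al.\ \cite{ji2026} prove related impossibility
results, and the argument for Theorem 6.1 of \cite{ji2026}, which follows
\cite{deheide2021}, already needs only two instances. Like \cite{zhu2020}, it
compares them through the chain rule for relative entropy and Pinsker's
inequality. We instead use a statistic that depends on a fixed number of coin
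flips of one arm. Restricting a change of measure to the first few samples of an
arm is a known device; see, e.g., \cite{simchowitz2017}. The Cauchy--Schwarz step
is the one underlying the constrained risk inequality of Brown and Low
\cite{brown1996}.

\section{Problem statement and notation}
\label{sec:setting}

We work in the model of \cite{zhu2020}. An instance has $n$ arms with means
$\mu_1,\dots,\mu_n\in[0,1]$, of which $m$ attain the maximum $\mu_\star$. In
round $t$ the learner pulls an arm $A_t$ and sees an independent sample from it.
Rewards are sub-Gaussian with variance proxy $1/4$, where variance proxy $v$
means $\E e^{u(X-\E X)}\le e^{vu^2/2}$ for all real $u$. By Hoeffding's lemma,
this holds for every variable with values in $[0,1]$. For a horizon $T\ge2$, the
regret is
\[
R_T=\E\sum_{t=1}^T(\mu_\star-\mu_{A_t})\le T .
\]
For $\alpha\in[0,1]$, the class $\cH_T(\alpha)$ of problems with hardness level
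at most $\alpha$ consists of all instances with $n/m\le 2T^\alpha$, played with
horizon $T$. The learner knows neither $m$ nor $\alpha$.

\textbf{The guarantee for \moss.} The algorithm \moss{} is due to Audibert and
Bubeck \cite{audibert2009}. On $k$ arms with variance proxy $1$, its regret over
$\tau$ rounds is at most $39\sqrt{k\tau}$ plus the sum of the suboptimality gaps
\cite[Theorem 9.1]{lattimore2020}. For means in $[0,1]$ this gives
\begin{equation}\label{eq:moss}
\text{regret of \moss}\ \le\ 40\sqrt{k\tau},
\end{equation}
the case $k>\tau$ being trivial. A mixture of our arms has variance proxy
$1/4+1/4\le 1$, by conditioning on the component and applying Hoeffding's lemma
to its mean. So \eqref{eq:moss} also applies when some arms are mixtures. We use
nothing else about the subroutine.\footnote{The constant quoted in
\cite{zhu2020} is $18$, and any implementation with that guarantee is covered as
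well. We allow $40$ to account for the extra variance of mixtures, which is also
noted in \cite[Appendix B.1]{zhu2022linear}.}

\section{The adaptive algorithm}
\label{sec:upper}

Algorithm~\ref{alg:moss} is \mossPlus{} from \cite{zhu2020}. From one iteration
to the next, it doubles the running time and halves the number of sampled arms.
Iteration $i$ leaves behind a \emph{mixture-arm} $\widetilde\nu_i$. To pull
$\widetilde\nu_i$, one picks a round of iteration $i$ uniformly at random and
pulls the arm, real or mixture, that \moss{} selected in that round.

\begin{algorithm}[ht]
\caption{\mossPlus{} \cite{zhu2020}, stopped after $T$ rounds}
\label{alg:moss}
\begin{algorithmic}[1]
\REQUIRE Horizon $T$ and parameter $\beta\in[1/2,1]$.
\STATE Let $p=\lceil\log_2T^\beta\rceil$, $K_i=2^{p+2-i}$ and
$\Delta T_i=\min\{2^{p+i},T\}$.
\FOR{$i=1,\dots,p$}
\STATE Draw a fresh uniform sample of $K_i$ distinct real arms (all arms if
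$K_i>n$).
\STATE Let $S_i$ consist of this sample and
$\widetilde\nu_1,\dots,\widetilde\nu_{i-1}$.
\STATE Start \moss{} anew on $S_i$, play $\Delta T_i$ rounds, and form
$\widetilde\nu_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis and discussion}

Let $\mu_{S_i}$ be the largest mean in $S_i$. The regret of iteration $i$ has two
parts: the \emph{learning error} of \moss{} relative to $\mu_{S_i}$, and an
\emph{approximation error} of $a_i=\E[\mu_\star-\mu_{S_i}]$ per round. The first
part is controlled by \eqref{eq:moss}.

For the second part, note that iteration $i+1$ has no approximation error unless
its fresh sample misses every best arm. With $h=n/m$, this has probability at
most $h/(h+K_{i+1})$. After a miss the algorithm can still fall back on
$\widetilde\nu_i$, whose expected gap is $a_i$ plus the learning error per round
of iteration $i$. The latter is at most $\lambda K_{i+1}$ for some
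$\lambda=\widetilde O(T^{-\beta})$ that does not depend on $i$. Hence
\[
a_{i+1}\le\frac{h}{h+K_{i+1}}\,(a_i+\lambda K_{i+1}).
\]
Whatever the value of $K_{i+1}$, the right-hand side equals $\lambda h$ when
$a_i=\lambda h$. So the approximation error never exceeds $\lambda h$, which
leads to the following theorem. We write
\[
\theta_\beta(\alpha)=\min\{\max\{\beta,\,1+\alpha-\beta\},\,1\}.
\]

\begin{restatable}{theorem}{upperBound}\label{thm:upper}
For every $\beta\in[1/2,1]$ and every instance, \mossPlus{} satisfies
\[
R_T\le160\,p^{3/2}\,T^\beta+40\,p^{1/2}\,\frac nm\,T^{1-\beta}.
\]
In particular, for every $\alpha\in[0,1]$,
\[
\sup_{\cH_T(\alpha)}R_T\le
\min\bigl\{240\,p^{3/2},\ 160\,(\log_2T)^{5/2}\bigr\}\cdot
T^{\theta_\beta(\alpha)}.
\]
\end{restatable}

\begin{remark}
The second term in the minimum is the bound of \cite[Theorem 1]{zhu2020}, where
it is suggested that the exponent $5/2$ could be lowered. The first term lowers
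it to $3/2$. A logarithm is saved because we never need any one sample to contain
a best arm with high probability.
\end{remark}

\section{Lower bound and Pareto optimality}
\label{sec:lower}

\subsection{Lower bound}

Take $2K$ coins, where $K\approx T^\alpha$, and make half of them worse than the
others by $\delta\approx K/B$. A learner with regret at most $B$ flips one of the
worse coins only $O(1/\delta^2)$ times on average. That is too few to notice
reliably that its bias has been raised by $2\delta$, and failing to notice costs
about $\delta T$.

\begin{restatable}{theorem}{lowerBound}\label{thm:lower}
Let $0\le\alpha'<\alpha\le1$ and $2\le T^\alpha\le B$. Every algorithm with
$\sup_{\cH_T(\alpha')}R_T\le B$ has
\[
\sup_{\cH_T(\alpha)}R_T\ge2^{-10}\,T^{1+\alpha}B^{-1}.
\]
\end{restatable}

This contains \cite[Theorem 2]{zhu2020}, which has the same conclusion under
hypotheses that imply $3\le T^\alpha\le B$. Our proof uses only Bernoulli
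rewards.

\subsection{Pareto optimality}

Algorithms are compared through the exponent of $T$, as in
\cite{hadiji2019,zhu2020}.

\begin{definition}
An algorithm \emph{achieves} a non-decreasing rate function
$\theta:[0,1]\to[0,1]$ if
$\sup_{\cH_T(\alpha)}R_T=O(T^{\theta(\alpha)+\epsilon})$ as $T\to\infty$, for
each $\alpha\in[0,1]$ and each $\epsilon>0$.
\end{definition}

\begin{definition}
A rate function $\theta$ is \emph{Pareto optimal} if it is achievable and is the
only achievable rate function that is at most $\theta$ at every point.
\end{definition}

Theorems~\ref{thm:upper} and~\ref{thm:lower} now yield the main result.

\begin{restatable}{theorem}{paretoThm}\label{thm:pareto}
For every $\beta\in[1/2,1]$, \mossPlus{} achieves $\theta_\beta$. This rate
function is Pareto optimal if and only if $\beta<1$.
\end{restatable}

\begin{remark}
Theorem 3 of \cite{zhu2020} asserts Pareto optimality for $\beta=1$ too. This
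cannot hold, since $\theta_1\equiv1$ is dominated by $\theta_{1/2}$. The proof
there uses $\theta_{\beta'}(2\beta-1)>\beta$ for $\beta'<\beta$, which fails at
$\beta=1$ because rates are capped at $1$. The later summary in
\cite[Section 5.5.1]{zhuthesis} also leaves out this endpoint.
\end{remark}

\section{Conclusion}

The Pareto optimality of \mossPlus{} rests on two elementary facts. Each fresh
sample shrinks the inherited error by enough to offset what the previous
iteration added, and a coin flipped $O(1/\delta^2)$ times can hide a change of
order $\delta$ in its bias. These facts give the bounds of Zhu and Nowak with one
logarithm to spare. We do not claim that the remaining logarithmic factors are
necessary.

\section*{Broader Impact}

This work simplifies the analysis of an existing algorithm and does not change
its behavior. We hope it makes the result easier to verify and to teach.

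\appendix

\section{Omitted proofs for Section~\ref{sec:upper}}

\subsection{Proof of Theorem~\ref{thm:upper}}

\upperBound*

\begin{proof}
Put $h=n/m$ and $\lambda=40\sqrt p\,2^{-p}$. Since $2^{2p}\ge T$, we have
$\Delta T_p=T$, so the iterations cover the horizon. We consider only those that
begin by round $T$. All but the last of them are shorter than $T$, and so have
length $2^{p+i}$.

\textbf{Learning error.} Let $y_t$ be the mean of the arm, real or mixture, that
\moss{} selects in round $t$, so that $\E y_t=\E\mu_{A_t}$. Given the past and
the sample drawn in iteration $i$, the set $S_i$ is a fixed bandit instance with
at most $K_i+i-1\le pK_i$ arms. Thus \eqref{eq:moss} gives
\begin{equation}\label{eq:learn}
\E\sum_{t\text{ in iteration }i}(\mu_{S_i}-y_t)
\le40\sqrt{pK_i2^{p+i}}=80\sqrt p\,2^p=\lambda K_{i+1}\cdot2^{p+i}.
\end{equation}
The summands are nonnegative, so this remains true for an iteration that is cut
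short at round $T$.

\textbf{Approximation error.} We show by induction that
$a_i=\E[\mu_\star-\mu_{S_i}]\le\lambda h$. As long as no best arm has been drawn,
each further draw finds one with probability at least $1/h$. So the sample of
iteration $i$ misses all best arms with probability at most
\[
(1-1/h)^{K_i}\le e^{-K_i/h}\le\frac{h}{h+K_i}.
\]
In particular $a_1\le h/K_1\le\lambda h$.

Suppose that $a_i\le\lambda h$ and that iteration $i$ is not the last. The mean
$\widetilde\mu_i$ of $\widetilde\nu_i$ is the average of $y_t$ over the $2^{p+i}$
rounds of iteration $i$, so \eqref{eq:learn} gives
$\E[\mu_\star-\widetilde\mu_i]\le a_i+\lambda K_{i+1}$. The gap
$\mu_\star-\mu_{S_{i+1}}$ is zero if the next sample contains a best arm, and at
most $\mu_\star-\widetilde\mu_i$ otherwise. That sample is independent of
$\widetilde\mu_i$, whence
\[
a_{i+1}\le\frac{h}{h+K_{i+1}}\,(\lambda h+\lambda K_{i+1})=\lambda h .
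\]

\textbf{Total regret.} Adding the two errors and using
$T^\beta\le2^p\le2T^\beta$, we get the first claim:
\[
R_T\le p\cdot80\sqrt p\,2^p+T\lambda h
\le160\,p^{3/2}T^\beta+40\,p^{1/2}hT^{1-\beta}.
\]
On $\cH_T(\alpha)$ we have $h\le2T^\alpha$. Together with $R_T\le T$, this gives
$R_T\le240\,p^{3/2}T^{\theta_\beta(\alpha)}$. Finally, let $\ell=\log_2T\ge1$.
The bound $160\,\ell^{5/2}T^{\theta_\beta(\alpha)}$ is trivial for $T\le160$. For
$T>160$ we have $\ell>7$, so
$240\,p^{3/2}\le240\,(2\ell)^{3/2}\le160\,\ell^{5/2}$.
\end{proof}

\section{Omitted proofs for Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:lower}}

\lowerBound*

\begin{proof}
Put
\[
K=\lfloor T^\alpha\rfloor\ge2,\qquad
\delta=\frac{K}{32B}\le\frac1{32},\qquad
s=\min\Bigl\{T,\frac1{16\delta^2}\Bigr\}.
\]
The first instance has $K$ Bernoulli arms of mean $\frac12-\delta$ and $K$ of
mean $\frac12-2\delta$. It has $n/m=2$, so it lies in $\cH_T(\alpha')$, and its
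worse arms together receive at most $\min\{T,B/\delta\}$ pulls in expectation.
Hence the number $N$ of pulls of some worse arm $j$ satisfies
\[
\E N\le\min\Bigl\{\frac TK,\frac{B}{K\delta}\Bigr\}\le\frac s2 .
\]
Let $Z=\max\{1-N/s,\,0\}\in[0,1]$. Then $\E Z\ge1/2$.

The second instance is obtained by raising the mean of arm $j$ to $\frac12$. It
has $n/m=2K$, so it lies in $\cH_T(\alpha)$. Write $\E'$ and $R_T'$ for
expectation and regret on this instance. Every arm other than $j$ has gap at
least $\delta$, and $s\le T$, so
\begin{equation}\label{eq:second}
R_T'\ge\delta\,\E'[T-N]\ge\delta T\,\E'Z .
\end{equation}

Draw the successive rewards of every arm, and the random seed of the algorithm,
in advance. Let $x_1,x_2,\dots$ be the rewards of arm $j$, and let
$k=\lfloor s\rfloor$. The variable $Z$ does not depend on
$x_{k+1},x_{k+2},\dots$, because $Z=0$ as soon as the algorithm asks for
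$x_{k+1}$. The seed and the other arms have the same law in both instances.
Therefore $\E Z=\E'[ZW]$, where
\[
W=\prod_{r=1}^k\bigl(1+4\delta(1-2x_r)\bigr)
\]
is the likelihood ratio of $x_1,\dots,x_k$. In the second instance these are
independent fair coins, so $\E'[W^2]=(1+16\delta^2)^k\le e<4$. By
Cauchy--Schwarz and $Z^2\le Z$,
\[
\tfrac14\le(\E Z)^2\le\E'[Z^2]\,\E'[W^2]\le4\,\E'Z .
\]
Now \eqref{eq:second} and $K\ge T^\alpha/2$ give
$R_T'\ge\delta T/16=2^{-9}KT/B\ge2^{-10}T^{1+\alpha}/B$.
\end{proof}

\begin{remark}
The hard instances can have arbitrarily many arms. Replace every arm by the same
number of copies, let the copies share one sequence of rewards, and let $N$ count
the pulls of all copies of $j$. The ratios $n/m$ and the proof are unchanged.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:pareto}}

\paretoThm*

\begin{proof}
Theorem~\ref{thm:upper} shows that \mossPlus{} achieves $\theta_\beta$. In
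particular $\theta_{1/2}$ is achievable and $\theta_{1/2}(0)=1/2$, so
$\theta_1\equiv1$ is not Pareto optimal.

Let $\beta<1$, and suppose that some algorithm achieves
$\theta\le\theta_\beta$. Put $b=\theta(0)\le\beta$. For $\alpha\in(0,1]$ and
$\epsilon>0$, Theorem~\ref{thm:lower} applies for all large $T$ with $\alpha'=0$
and $B=T^{\max\{\alpha,b\}+\epsilon}$. Comparing exponents and letting
$\epsilon\to0$, we obtain
\begin{equation}\label{eq:rate}
\theta(\alpha)\ge1+\alpha-\max\{\alpha,b\}\qquad\text{for all }\alpha\in(0,1].
\end{equation}
Since $\beta<1$, we can choose $\alpha\in(2\beta-1,\beta)$. There
$\theta(\alpha)\le\theta_\beta(\alpha)=1+\alpha-\beta$, so \eqref{eq:rate} forces
$\max\{\alpha,b\}\ge\beta$, that is, $b=\beta$. Then \eqref{eq:rate} reads
$\theta(\alpha)\ge\min\{1,\,1+\alpha-\beta\}$, while monotonicity gives
$\theta\ge\beta$ on $[0,1]$. Together these say $\theta\ge\theta_\beta$, so
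$\theta=\theta_\beta$.
\end{proof}

\end{document}
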